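# A Dichotomy for Logical Queries over Probabilistic Preferences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a probabilistic preference database, an uncertain ranking is described by a Repeated Insertion Model (RIM), and query evaluation rests on inference over rankings of labeled items. Kenig, Kimelfeld, Ping and Stoyanovich solved this inference problem for label patterns, and asked about larger fragments of first-order logic. We classify every first-order and monadic second-order property of a labeled ranking, and more generally every numerical query that a weighted automaton computes. The expected answer is computable in polynomial time if the automaton can be made triangular, and is #P-hard otherwise. The criterion can be tested in polynomial time. In particular, a first-order sentence is tractable if it is equivalent to a sentence with two variables, and #P-hard if it is not. Hardness holds already for generalized Mallows models whose dispersions lie in an arbitrarily short fixed interval.

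**Keywords:** Probabilistic Preferences; Repeated Insertion Model; Weighted Automata; Two-Variable Logic; Complexity Dichotomy

## 1. INTRODUCTION

Questions about a ranking often concern kinds of items. A pollster asks whether a voter places some Democrat above every Republican. A recommender system asks whether a list ever shows two movies of the same genre in a row. When the ranking is uncertain, the answer is a probability.

Kenig, Kimelfeld, Ping and Stoyanovich [15] introduced *probabilistic preference databases* (PPDs) for such questions. Each session of a PPD holds a *Repeated Insertion Model* (RIM) [10], a family that includes the Mallows and generalized Mallows models [11]. They reduced the evaluation of *itemwise* conjunctive queries to inference over a RIM with labeled items. They solved that problem in polynomial time for label patterns, and for conditions on the first and last position of each label. They named diversity constraints as a motivation, and larger fragments of first-order logic (FO) as an open direction.

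In this paper we determine how far efficient inference over labeled RIM extends. We consider every query that a weighted automaton can compute from the sequence of labels. This covers FO, monadic second-order logic (MSO), and the number of answers to a formula of either logic. We prove that the expected answer is computable in polynomial time if the query has an automaton with triangular matrices, and is #P-hard otherwise. Thus labeled RIM admits a complete and decidable classification, as unions of conjunctive queries do over tuple-independent databases [7].

For FO the criterion has a syntactic form: the tractable sentences are those that can be written with two variables. For example, "some Democrat is immediately followed by a Republican" is tractable when there are two parties, and #P-hard when there are three. The diversity constraint "no two Republicans are adjacent" is hard already for two parties.

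The main technical contribution is the lower bound. The known lower bounds for RIM [15, 16] place a partial order or a binary relation in the input, and apply even to the uniform distribution. Our input is only a word over a fixed alphabet together with the model parameters. Moreover, all our queries are easy under the uniform distribution, by dynamic programming over label counts. So the hard instance must be encoded in the parameters, by a method that works for every non-triangular automaton. We do so with one dispersion per item.

Work following [15] has studied the probability of a partial order over RIM [14], a query engine [6], and exact and approximate solvers for unions of label patterns [18]. Müller et al. [17] study limit laws for logical properties of Mallows permutations. None of these classifies the complexity of FO or MSO inference.

Triangularizability is a known boundary in other problems. Chien et al. [5] and Bläser [3] showed that it governs the determinant over a fixed algebra. There the input may contain arbitrary elements of the algebra, whereas we can only reorder fixed matrices. Almeida et al. [1] identified the finite monoids that are triangularizable over $\mathbb C$, and the same monoids characterize logarithmic communication complexity [22].

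In summary, we give a dichotomy for all weighted automata over labeled RIM, a polynomial-time test for it, and a two-variable characterization of the tractable FO sentences.

## 2. PRELIMINARIES

We write $[n]=\{1,\dots,n\}$, and $\overline{\mathbb Q}$ for the field of algebraic numbers. Queries are fixed, so complexity is data complexity. Hardness is under polynomial-time Turing reductions.

### 2.1 Labeled RIM

Fix a finite alphabet $\Sigma$. Each item carries one letter. (If items carry sets of labels, as in [15], a letter is a subset of the labels that the query mentions.) The letters of the reference ranking form the *reference word* $w=w_1\cdots w_m$.

A *labeled RIM* consists of $w$ and rational probabilities $\Pi(i,j)$ for $1\le j\le i\le m$, with $\sum_j\Pi(i,j)=1$. We start from the empty word and, for $i=1,\dots,m$, independently insert $w_i$ at position $j$ with probability $\Pi(i,j)$. We denote the resulting random word by $W$.

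The *depth* of this insertion is $c=i-j$, the number of letters that follow the new one. In a *generalized Mallows model*, item $i$ has a rational dispersion $\phi_i\in(0,1]$ and receives depth $c$ with probability
$$\frac{\phi_i^{\,c}}{1+\phi_i+\dots+\phi_i^{\,i-1}}.$$
The Mallows model is the case of equal dispersions.

### 2.2 Regular Queries

A *weighted automaton* of dimension $k$ consists of a row vector $\alpha$, a column vector $\beta$, and a $k\times k$ matrix $\mu(a)$ for each letter $a$. We extend $\mu$ to words by multiplication. The automaton computes the function $f(x)=\alpha\mu(x)\beta$.

A *regular query* is a function computed by an automaton with rational weights. *Evaluating* it on a labeled RIM means computing $\mathbb E[f(W)]$.

Our logical formulas quantify over the items, and use equality, the preference order $\succ$, and one unary predicate per letter. MSO formulas translate into finite automata [24]. Hence, the truth value of an MSO sentence is a regular query, and its evaluation is the probability of the sentence. The number of answers to an MSO formula is also regular, by counting runs. $\mathrm{FO}^2$ is the fragment of FO with two variable names, which may be reused.

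### 2.3 Algebraic Background

We use the following facts about automata of minimal dimension [2, Ch. 2].

- A minimal automaton $(\alpha,\mu,\beta)$ for $f$ can be computed in polynomial time from any automaton with rational weights.
- Its rows $\alpha\mu(x)$ span the row space, and its columns $\mu(y)\beta$ span the column space.
- Every automaton for $f$ over $\overline{\mathbb Q}$ is, in a suitable basis, block triangular with $\mu$ as a diagonal block.

Over $\overline{\mathbb Q}$, every $\mu$ has a block triangular form whose diagonal blocks are *irreducible*, meaning that they have no proper nonzero invariant subspace. These blocks are the *factors* of $\mu$, and they are unique up to order and similarity. By *Burnside's theorem* [19], if $\rho$ is irreducible then the matrices $\rho(x)$, $x\in\Sigma^*$, span all matrices of their size.

## 3. THE DICHOTOMY

### 3.1 Triangular Queries

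**Definition 1 (Triangular query).** *A regular query is* triangular *if it is computed by an automaton over $\overline{\mathbb Q}$ whose matrices are all upper triangular.*

In other words, the only cycles of the automaton are self-loops.

**Example 3.1.** Our running example has candidates of the parties $\mathtt D$, $\mathtt R$ and $\mathtt G$. The following queries are triangular.

- *The top Republican is immediately followed by a Democrat.* The automaton loops on $\mathtt D$ and $\mathtt G$, reads $\mathtt{RD}$, and then loops on all letters.
- *The number of adjacent pairs of Republicans.* The automaton loops on all letters, reads $\mathtt{RR}$, and loops again.
- *There is a Republican, and the number $n$ of Democrats above the top one is even.* We write the indicator of evenness as $(1+(-1)^n)/2$ and use a loop of weight $-1$. □

The next lemma is a version of the classical trace criterion for triangularizability [19]. Proofs that are not given in the text are in the appendix.

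**Lemma 3.2.** *Let $(\alpha,\mu,\beta)$ be a minimal automaton for $f$. The following are equivalent, and can be tested in polynomial time.*

1. *$f$ is triangular.*
2. *Every factor of $\mu$ has dimension one.*
3. *$\operatorname{tr}\mu(abx)=\operatorname{tr}\mu(bax)$ for all letters $a,b$ and words $x$.*

We can now state the main result.

**Theorem 3.3.** *Let $f$ be a regular query.*

1. *If $f$ is triangular, then it can be evaluated in polynomial time on labeled RIM.*
2. *Otherwise, its evaluation is $\mathrm{FP}^{\#\mathrm P}$-hard. For every fixed nonempty open interval $\mathcal I\subseteq(0,1)$, it remains so on generalized Mallows models with all dispersions in $\mathcal I$.*

We prove Part 1 in Section 4 and Part 2 in Section 5.

### 3.2 First-Order Queries

Let $\omega$ be an exponent that makes every element of a given finite monoid idempotent. The syntactic monoid of an FO-definable language satisfies $x^{\omega+1}=x^\omega$. Moreover, by results of Schützenberger [20] and Thérien and Wilke [23] (see [8]), the following are equivalent for a regular language.

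- (a) It is definable in $\mathrm{FO}^2$.
- (b) It is a finite disjoint union of products $A_0^*a_1A_1^*\cdots a_hA_h^*$, with $A_i\subseteq\Sigma$, in each of which every word has at most one factorization.
- (c) Its syntactic monoid satisfies $(xyz)^\omega y\,(xyz)^\omega=(xyz)^\omega$.

**Theorem 3.4.** *An FO sentence that is equivalent to an $\mathrm{FO}^2$ sentence can be evaluated in polynomial time on labeled RIM. The evaluation of every other FO sentence is $\mathrm{FP}^{\#\mathrm P}$-hard.*

**Example 3.5.** The query "no two Republicans are adjacent" violates (c), since $(\mathtt{RD})^\omega$ satisfies it and $(\mathtt{RD})^\omega\mathtt R(\mathtt{RD})^\omega$ does not.

Now consider "some Democrat is immediately followed by a Republican." Over $\{\mathtt D,\mathtt R\}$, it just says that some Democrat precedes some Republican, so it is tractable. Over three letters it distinguishes $(\mathtt{RDG})^\omega$ from $(\mathtt{RDG})^\omega\mathtt D(\mathtt{RDG})^\omega$, so it is hard. □

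### 3.3 Querying PPDs

Let $\psi$ be an MSO sentence, and let the labels of the items of each session be defined by polynomial-time queries over the ordinary relations. Consider the PPD query "some session satisfies $\psi$." Sessions are independent, so its probability is
$$1-\prod_{\mathbf s}\bigl(1-\Pr(W_{\mathbf s}\models\psi)\bigr).$$
By Theorem 3.3, this is computable in polynomial time if $\psi$ is triangular. Otherwise it is hard, already for one session whose labels are stored in separate unary relations. The itemwise queries of [15] are a tractable special case, since a label pattern is a disjunction of subsequence tests, and each such test is in $\mathrm{FO}^2$.

## 4. INFERENCE FOR TRIANGULAR QUERIES

Like the algorithm of [15], ours follows the insertion process while tracking a bounded number of positions. Let $(\alpha,\mu,\beta)$ be a triangular automaton of dimension $k$. Then $\alpha\mu(W)\beta$ is a sum over runs whose states never decrease. We group the runs by the states $p_0<\dots<p_h$ that they visit. There are fewer than $2^k$ groups, and we fix one.

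Give a position the color $2i$ if the run loops there at $p_i$, and the color $2i-1$ if it moves there from $p_{i-1}$ to $p_i$. Let $\mathrm{wt}_\gamma(a)$ be the entry of $\mu(a)$ that corresponds to color $\gamma$. The runs of the group are exactly the nondecreasing colorings that use each odd color once.

A nondecreasing coloring is determined by its vector $\mathbf n=(n_0,\dots,n_{2h})$ of color counts. Let $i$ be the sum of its entries, and let $\gamma(j)$ be the color of position $j$. Let $W^i$ be the random word after $i$ insertions, and define
$$q(\mathbf n)=\mathbb E\Bigl[\prod_{j=1}^i \mathrm{wt}_{\gamma(j)}(W^i_j)\Bigr].$$
Deleting position $j$ leaves the nondecreasing coloring with counts $\mathbf n-\mathbf e_{\gamma(j)}$, where $\mathbf e_\gamma$ is a unit vector. The $i$th insertion is independent of $W^{i-1}$. Hence $q(\mathbf 0)=1$ and
$$q(\mathbf n)=\sum_{j=1}^i\Pi(i,j)\,\mathrm{wt}_{\gamma(j)}(w_i)\,q(\mathbf n-\mathbf e_{\gamma(j)}).$$

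The group contributes $\alpha_{p_0}\beta_{p_h}\sum q(\mathbf n)$, summed over the vectors of total $m$ whose odd-indexed entries equal one. Only vectors with odd-indexed entries at most one are needed, and there are $O(m^{h+1})$ of them.

With prefix sums of $\Pi$, the computation takes $O(m^k+m^2)$ arithmetic operations. The numbers lie in a fixed number field and have polynomial bit length. This proves Part 1 of Theorem 3.3.

## 5. HARDNESS

In this section we fix an interval $\mathcal I$ and a regular query $f$ that is not triangular. By Lemma 3.2, its minimal automaton has a factor $\rho$ of dimension at least two, which we also fix. The *oracle* evaluates $f$ on generalized Mallows models with dispersions in $\mathcal I$.

### 5.1 Strategy

A linear order $\lhd$ on $[r]$ defines a poset $P$, in which $j\prec j'$ if both $j<j'$ and $j\lhd j'$. Dittmer and Pak [9, Theorem 1.3] proved that counting the linear extensions of such *two-dimensional* posets is #P-complete. We reduce from a weighted version. For an ordering $\pi$ of $[r]$, let $\operatorname{inv}(\pi)$ be the number of pairs on which it disagrees with $<$. Define
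$$\operatorname{ext}_\zeta(P)=\sum_{\pi\text{ a linear extension of }P}\zeta^{\operatorname{inv}(\pi)}.$$

**Lemma 5.1.** *For every fixed nonzero $\zeta\in\overline{\mathbb Q}$, computing $\operatorname{ext}_\zeta(P)$ from $\lhd$ is $\mathrm{FP}^{\#\mathrm P}$-hard.*

Consider a *background* word $x$ and *mobile items* $1,\dots,n$ with letters $a_1,\dots,a_n$. For a vector $c$ with $0\le c_i\le|x|+i-1$, let $x[c]$ be obtained from $x$ by inserting $a_1,\dots,a_n$, in this order, at depths $c_1,\dots,c_n$. Define
$$F_x(z)=\sum_c z_1^{c_1}\cdots z_n^{c_n}\,\rho(x[c]).$$
Polynomial interpolation, in the manner of Valiant [25], gives access to this polynomial at arbitrary points.

**Lemma 5.2.** *Fix a number field $\mathbb K$. Given $x$, the letters $a_i$, and $z\in\mathbb K^n$, the matrix $F_x(z)$ can be computed in polynomial time with the oracle.*

We will use a long periodic background, and represent each element of $P$ by a *block* of mobile items. The parameters within a block multiply to a constant that matches the eigenvalues of the background. As a result, each block can contribute one factor of the background length, and the leading term comes only from arrangements in which the blocks follow one another. The weight of such an arrangement records how the order of the blocks compares with $<$ and with $\lhd$. The main step is to show that there is always a block whose contribution does not cancel.

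### 5.2 Transfer Matrices

Write $z_S=\prod_{i\in S}z_i$. The vectors $c$ correspond bijectively to the arrangements of all items that keep the background in order. In such an arrangement, $c_i$ counts the background letters, and the mobile items $i'<i$, that lie to the right of $i$.

Read an arrangement from left to right, and let $S$ be the set of mobile items seen so far. A background letter then contributes $z_S$ to the monomial, and a mobile item $i$ contributes $z_i^{|\{i'<i\,:\,i'\notin S\}|}$. Accordingly, we define block matrices indexed by subsets of $[n]$, whose only nonzero entries are
$$D_b[S,S]=z_S\,\rho(b),\qquad J[S,S\cup\{i\}]=z_i^{|\{i'<i\,:\,i'\notin S\}|}\rho(a_i)\quad(i\notin S).$$
Let $G=I+J+\dots+J^n$, and for $x=b_1\cdots b_e$ let $T_x=GD_{b_1}\cdots GD_{b_e}$. Then
$$F_x=(T_xG)[\emptyset,[n]],\qquad T_{xy}=T_xT_y,\qquad T_x[S,S]=z_S^{|x|}\rho(x).\tag{1}$$
Also, $T_x[S,S']=0$ unless $S\subseteq S'$. These matrices are used only in the analysis.

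For $C\subseteq[n]$, let $T^C_x$ be the same matrix when only the items of $C$ are present. If $S\cap C=\emptyset$ and $A\subseteq A'\subseteq C$, then the definitions give
$$T_x[S\cup A,S\cup A']=z_S^{|x|}\Bigl(\prod_{i\in A'\setminus A}z_i^{|\{i'<i\,:\,i'\notin S\cup C\}|}\Bigr)T^C_x[A,A'].\tag{2}$$

### 5.3 Gadgets

We first choose the period of the background.

**Lemma 5.3.** *There is a nonempty word $u$ such that $\rho(u)$ is nonzero and diagonalizable, and $\rho(b)$ is not a scalar matrix for the first letter $b$ of $u$.*

Fix such a $u$, and put $\ell=|u|$ and $B=\rho(u)$. Let $\Lambda$ be the set of nonzero eigenvalues of $B$, let $E_\lambda$ be their spectral projections, and put $E=\sum_{\lambda\in\Lambda}E_\lambda$. Let $\Lambda/\Lambda$ be the set of ratios of elements of $\Lambda$. Define
$$R(X)=(I-XB)^{-1}=I-E+\sum_{\lambda\in\Lambda}\frac{E_\lambda}{1-\lambda X},\qquad Q(X)=\prod_{\eta\in\Lambda/\Lambda}(1-\eta X).$$

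For a nonempty set $C$ of mobile items and $\lambda\in\Lambda$, let
$$M^C_\lambda=\sum\lambda^{-e}E_\lambda\,T^C_u[A_0,A_1]\,R(z_{A_1}^\ell/\lambda)\,T^C_u[A_1,A_2]\cdots R(z_{A_{e-1}}^\ell/\lambda)\,T^C_u[A_{e-1},A_e],$$
where the sum is over all chains $\emptyset=A_0\subsetneq\dots\subsetneq A_e=C$. For $\zeta\ne0$, let
$$H^C_\zeta=\sum_{\lambda,\lambda'\in\Lambda:\ \lambda=\zeta^\ell\lambda'}M^C_\lambda E_{\lambda'}.$$
This matrix describes the passage of a whole block, in analogy with the reduced operators of degenerate perturbation theory [13]. Its entries are rational functions with the common denominator
$$\Delta_C=\prod_{\emptyset\ne A\subsetneq C}Q(z_A^\ell).$$
In particular, they can be restricted to the hypersurface $z_C=\zeta$.

**Definition 2 (Gadget).** *A* gadget *consists of letters $a_1,\dots,a_d$ with $d\ge2$, and a nonzero $\zeta\in\overline{\mathbb Q}$, such that $H^{[d]}_\zeta$ does not vanish identically on $z_1\cdots z_d=\zeta$.*

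**Lemma 5.4.** *A gadget exists.*

The proof shows that, without gadgets, the effect of an insertion satisfies a linear recurrence in its depth. The recurrence then forces commutation relations that contradict irreducibility.

### 5.4 The Reduction

Fix a gadget, and a number field $\mathbb K$ that contains $\zeta$, $\Lambda$ and the entries of $\rho$. We make two further choices, which depend only on $f$.

First, we choose $\kappa\in\mathbb Z^d$ with $\sum_p\kappa_p=0$ and $\kappa_1>0$, so that the following hold.

- **(K1)** If nonnegative integers $n_p$ satisfy $1\le\sum_p n_p\le d$ and $\sum_p n_p\kappa_p=0$, then all $n_p$ equal one.
- **(K2)** The matrix $\widehat H(s)=H^{[d]}_\zeta(s^{\kappa_1},\dots,s^{\kappa_{d-1}},\zeta s^{\kappa_d})$ over $\mathbb K(s)$ is nonzero.

Condition (K1) excludes finitely many proper subspaces of the hyperplane $\sum\kappa_p=0$, and it makes the denominator of $\widehat H$ nonzero. For (K2), substitute $z_d=\zeta/(z_1\cdots z_{d-1})$ and pick a numerator that remains nonzero. It suffices that its distinct monomials receive distinct powers of $s$, which again excludes finitely many proper subspaces. So $\kappa$ exists. Since (K1) implies $\kappa_1\neq0$, we can choose its sign as required.

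Second, we choose an integer $\nu$ and a word $v$. If $\widehat H$ is not nilpotent, let $\nu=1$ and let $v$ be empty. If it is nilpotent, let $\nu\ge1$ be the largest integer with $\widehat H^\nu\ne0$, and choose $v$ with $\operatorname{tr}(\widehat H^\nu\rho(v))\ne0$. Such a $v$ exists by Burnside's theorem.

Now let $\lhd$ be a given order on $[r]$. Appending elements at the end of both $<$ and $\lhd$ preserves $\operatorname{ext}_\zeta(P)$, so we assume that $r\geq 2$ and that $\nu$ divides $r$. Put $k=r/\nu$ if $\widehat H$ is nilpotent, and $k=1$ otherwise. We construct the following instances, with parameters $N$, $s$ and $t$.

- The background is $(u^Nv)^k$. We call each copy of $u^N$ a *stretch*.
- There are $n=dr$ mobile items $(p,j)\in[d]\times[r]$, and $(p,j)$ has the letter $a_p$. The $j$th *block* is $C_j=[d]\times\{j\}$.
- Items are inserted by increasing $p$. Those with $p=1$ are inserted in the reverse of $\lhd$. For each $p\ge2$, they are inserted by increasing $j$.
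- Put $\delta_p=r^{p-1}$ for $p<d$, and $\delta_d=-\sum_{p<d}\delta_p$. The parameter $z_{(p,j)}$ is $s^{\kappa_p}t^{j\delta_p}$, multiplied by $\zeta$ if $p=d$.

Note that $z_{C_j}=\zeta$. Write $H_j=H^{C_j}_\zeta$. For an ordering $\pi=\langle\pi_1,\dots,\pi_r\rangle$ of the blocks, let $\operatorname{wt}(\pi)$ be the product of $z_i$ over all pairs $(i,i')$ of mobile items such that $i'$ is inserted before $i$, and the block of $i$ strictly precedes the block of $i'$ in $\pi$. Define
$$Y(s,t)=\sum_\pi\operatorname{wt}(\pi)\sum_{h_1+\dots+h_k=r}\ \prod_{i=1}^k\Bigl(\frac{\zeta^{|v|m_i}}{h_i!}\,E\,H_{\pi_{m_{i-1}+1}}\cdots H_{\pi_{m_i}}\,\rho(v)\Bigr).\tag{3}$$
Here $h_i\ge0$ and $m_i=h_1+\dots+h_i$, and the product is taken from left to right.

Fix distinct primes $s_0$ and $t_0$ that divide no numerator or denominator of the norms, from $\mathbb K$ to $\mathbb Q$, of $\zeta$ and of the elements of $\Lambda$.

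**Lemma 5.5.** *Let $s$ and $t$ be positive powers of $s_0$ and $t_0$, respectively. In polynomial time we can list a set $\Theta\subseteq\mathbb K\setminus\{0\}$ such that, for all $N>n$,*
$$F_{(u^Nv)^k}(z)=\sum_{\theta\in\Theta}\sum_{h=0}^rY_{\theta,h}\,\theta^NN^h,$$
*where the matrices $Y_{\theta,h}$ do not depend on $N$ and satisfy $\sum_\theta Y_{\theta,r}=Y(s,t)$.*

### 5.5 Correctness

We compute $\operatorname{ext}_\zeta(P)$ in four steps.

**Step 1: values of $Y$.** The sequences $\theta^NN^h$ of Lemma 5.5 form a basis for the solutions of a linear recurrence of order $(r+1)|\Theta|$ with nonzero roots. So that many consecutive values determine the coefficients $Y_{\theta,h}$. We obtain the values from Lemma 5.2, solve the linear system over $\mathbb K$, and get $Y(s,t)$.

**Step 2: the function $Y$.** Let $\Delta=\prod_j\Delta_{C_j}$. By (3), the entries of $\Delta Y$ are Laurent polynomials in $s$ and $t$, with exponents bounded by a polynomial in $r$. We interpolate them on a polynomial-size grid of points $(s_0^{\,e},t_0^{\,e'})$. By (K1) we have $\Delta(s,1)\ne0$, so we obtain the rational function $Y(s,1)$.

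**Step 3: removing the matrices.** At $t=1$, every $H_j$ equals $\widehat H$, and $E\widehat H=\widehat H$. Hence
$$Y(s,1)=Z(s)\,Y_0(s),\qquad Z(s)=\sum_\pi\operatorname{wt}(\pi)\big|_{t=1},$$
where $Y_0$ is the inner sum of (3), which no longer depends on $\pi$.

If $\widehat H$ is not nilpotent, then $Y_0=\widehat H^r/r!\neq0$. If it is nilpotent, a nonzero term needs $h_i\le\nu$ for all $i$. Since $r=k\nu$, all $h_i$ then equal $\nu$, and $Y_0$ is an explicit nonzero multiple of $(\widehat H^\nu\rho(v))^k$. This power is nonzero, because a matrix with nonzero trace is not nilpotent. In both cases we compute $Y_0$, and divide by one of its nonzero entries to obtain $Z(s)$.

**Step 4: reading off the answer.** Let $y_p$ be the value of $z_{(p,j)}$ at $t=1$. Thus $y_1=s^{\kappa_1}$ and $y_2\cdots y_d=\zeta/y_1$. Put $y=\prod_py_p^{\,p-1}$.

Suppose that $j$ precedes $j'$ in $\pi$. The items of $C_{j'}$ inserted before $(p,j)$ are $(1,j'),\dots,(p-1,j')$, and possibly $(p,j')$. The latter is included for $p=1$ exactly when $j\lhd j'$, and for $p\ge2$ exactly when $j'<j$. So this pair of blocks contributes to $\operatorname{wt}(\pi)$ the factor
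$$y\cdot y_1^{\,\mathbb 1[j\lhd j']-\mathbb 1[j'<j]}\cdot\zeta^{\mathbb 1[j'<j]}.$$
The exponent of $y_1$ is $1$ if $j\prec j'$, it is $-1$ if $j'\prec j$, and it is $0$ otherwise. Let $\operatorname{comp}(P)$ be the number of comparable pairs of $P$, and let $\operatorname{bad}(\pi)$ be the number of those that $\pi$ reverses. Then
$$Z(s)=y^{\binom r2}\sum_\pi\zeta^{\operatorname{inv}(\pi)}\,s^{\kappa_1(\operatorname{comp}(P)-2\operatorname{bad}(\pi))}.$$
The coefficient of $s^{\kappa_1\operatorname{comp}(P)}$ in $Z(s)/y^{\binom r2}$ is therefore $\operatorname{ext}_\zeta(P)$.

All four steps take polynomial time. With Lemma 5.1, this proves Part 2 of Theorem 3.3.

## 6. CONCLUDING REMARKS

We have classified exact inference over labeled RIM for all regular queries. Within FO, two-variable logic expresses exactly the tractable sentences, unless $\mathrm{FP}=\mathrm{FP}^{\#\mathrm P}$.

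Two questions remain open. The first concerns the Mallows model with a single dispersion. Our algorithm applies to it, but our lower bound does not: the dispersions in the reduction can be arbitrarily close, but they must be allowed to differ. The second concerns approximation. Sampling estimates the probability of any MSO sentence up to an additive error, but we do not know which hard sentences admit a relative approximation.

## 7. REFERENCES

[1] J. Almeida, S. Margolis, B. Steinberg, and M. Volkov. Representation theory of finite semigroups, semigroup radicals and formal language theory. *Trans. AMS*, 361(3), 2009.

[2] J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

[3] M. Bläser. Noncommutativity makes determinants hard. *Inf. Comput.*, 243, 2015.

[4] G. Brightwell and P. Winkler. Counting linear extensions. *Order*, 8(3), 1991.

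[5] S. Chien, P. Harsha, A. Sinclair, and S. Srinivasan. Almost settling the hardness of noncommutative determinant. In *STOC*, 2011.

[6] U. Cohen, B. Kenig, H. Ping, B. Kimelfeld, and J. Stoyanovich. A query engine for probabilistic preferences. In *SIGMOD*, 2018.

[7] N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *J. ACM*, 59(6), 2012.

[8] V. Diekert, P. Gastin, and M. Kufleitner. A survey on small fragments of first-order logic over finite words. *Int. J. Found. Comput. Sci.*, 19(3), 2008.

[9] S. Dittmer and I. Pak. Counting linear extensions of restricted posets. *Electron. J. Combin.*, 27(4), 2020. Numbering as in arXiv:1802.06312.

[10] J.-P. Doignon, A. Pekeč, and M. Regenwetter. The repeated insertion model for rankings: Missing link between two subset choice models. *Psychometrika*, 69(1), 2004.

[11] M. A. Fligner and J. S. Verducci. Distance based ranking models. *J. Royal Stat. Soc. B*, 48(3), 1986.

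[12] J. E. Humphreys. *Linear Algebraic Groups*. Springer, 1975.

[13] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

[14] B. Kenig, L. Ilijasić, H. Ping, B. Kimelfeld, and J. Stoyanovich. Probabilistic inference over repeated insertion models. In *AAAI*, 2018.

[15] B. Kenig, B. Kimelfeld, H. Ping, and J. Stoyanovich. Querying probabilistic preferences in databases. In *PODS*, 2017.

[16] T. Lu and C. Boutilier. Effective sampling and learning for Mallows models with pairwise-preference data. *JMLR*, 15, 2014.

[17] T. Müller, F. Skerman, and T. W. Verstraaten. Logical limit laws for Mallows random permutations. arXiv:2302.10148, 2023.

[18] H. Ping, J. Stoyanovich, and B. Kimelfeld. Supporting hard queries over probabilistic preferences. *PVLDB*, 13(7), 2020.

[19] H. Radjavi and P. Rosenthal. *Simultaneous Triangularization*. Springer, 2000.

[20] M. P. Schützenberger. Sur le produit de concaténation non ambigu. *Semigroup Forum*, 13, 1976.

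[21] R. P. Stanley. *Enumerative Combinatorics*, volume 1. Cambridge University Press, 2nd edition, 2012.

[22] P. Tesson and D. Thérien. Complete classifications for the communication complexity of regular languages. *Theory Comput. Syst.*, 38(2), 2005.

[23] D. Thérien and T. Wilke. Over words, two variables are as powerful as one quantifier alternation. In *STOC*, 1998.

[24] W. Thomas. Languages, automata, and logic. In *Handbook of Formal Languages*, volume 3. Springer, 1997.

[25] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.*, 8(3), 1979.

## APPENDIX

## A. ADDITIONAL PROOFS

### A.1 Proof of Lemma 3.2

Condition 2 says that $\mu$ is triangular in some basis, so it implies Conditions 1 and 3. Condition 1 implies Condition 2, since the factors of $\mu$ are among the factors of every automaton for $f$.

Assume Condition 3. Let $\mathcal A$ be the algebra spanned by the matrices $\mu(x)$, and put $C=\mu(ab)-\mu(ba)$. Then $\operatorname{tr}(CM)=0$ for all $M\in\mathcal A$. So every positive power of $C\mu(x)$ has trace zero, and $C\mu(x)$ is nilpotent. For each factor $\rho$, the matrix $(\rho(ab)-\rho(ba))\rho(x)$ is then nilpotent too, so it has trace zero for all $x$. By Burnside's theorem, $\rho(ab)=\rho(ba)$. Hence $\rho$ is commutative and has dimension one.

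By linearity, it suffices to test Condition 3 on a basis of $\mathcal A$. We find one in polynomial time by starting from $I$ and multiplying by the matrices $\mu(a)$ until the span stops growing. □

### A.2 Proof of Theorem 3.4

By Theorem 3.3, it suffices to show that an FO-definable language is triangular exactly when it is $\mathrm{FO}^2$-definable. This also follows from [1], but the direct argument is short.

Each product in (b) has a triangular automaton that counts factorizations, and hence computes its indicator. The direct sum of these automata computes the indicator of the disjoint union.

Conversely, let the language be FO-definable and triangular. By Lemma 3.2, we can write its minimal $\mu$ in triangular form. By the spanning properties in Section 2.3, $\mu(x)=\mu(y)$ exactly when $x$ and $y$ are syntactically equivalent. So $\mu(\Sigma^*)$ is the syntactic monoid. It satisfies $M^{\omega+1}=M^\omega$, so all diagonal entries are $0$ or $1$.

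Put $e=\mu(xyz)^\omega$ and $g=e\mu(y)e$. These matrices have the same diagonal, so $g-e$ is nilpotent. Hence $g$ is invertible on the image of $e$. That image contains the image of $g-e$, and
$$g^\omega(g-e)=g^{\omega+1}-g^\omega=0.$$
Therefore $g=e$, which is identity (c). □

### A.3 Proof of Lemma 5.1

Following the approach of Brightwell and Winkler [4], we compute $\operatorname{ext}_1(P)$ modulo many primes. The cancellation we use is the one behind the $q$-Lucas theorem.

Let $\chi\in\mathbb Z[X]$ be the primitive minimal polynomial of $\zeta$. Let $p$ be a prime that divides neither its leading nor its constant coefficient. An irreducible factor of $\chi$ modulo $p$ gives a homomorphism from $\mathbb Z[\zeta]$ to a finite field $\mathbb F$ of characteristic $p$. The image of $\zeta$ is nonzero, and has a multiplicative order $o<p^{\deg\chi}$. The field and $o$ can be found in time polynomial in $p$.

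Let $P[o]$ be obtained by replacing each element with a chain of $o$ elements that are consecutive and increasing in both orders. We claim that
$$\operatorname{ext}_\zeta(P[o])=\operatorname{ext}_1(P)\quad\text{in }\mathbb F.$$
This is clear if $o=1$ or $P$ is empty. Otherwise, group the linear extensions by the set $A$ of their first $o$ elements. The sum over a group is the product of the sum for $A$, the sum for its complement, and $\zeta$ raised to the number of inversions between the two. There are two cases.

- *$A$ is the chain of a minimal element $j$.* There are no inversions within $A$. Every other element forms $0$ or $o$ inversions with $A$. So the group contributes $\operatorname{ext}_\zeta((P-j)[o])$.
- *$A$ consists of initial segments of the chains of several minimal elements.* Their sizes $k_i$ are smaller than $o$. The sum for $A$ is the Gaussian multinomial coefficient $(o)_\zeta!/\prod_i(k_i)_\zeta!$, where $(k)_\zeta!=\prod_{i=1}^k(1+\zeta+\dots+\zeta^{i-1})$ [21, §1.7]. In $\mathbb F$ the numerator vanishes and the denominator does not, so the group contributes zero.

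The claim follows by induction on $|P|$. Since $\operatorname{ext}_1(P)\le r!$, the first $r^2$ eligible primes determine it by Chinese remaindering. These primes are bounded by a polynomial in $r$, so the lemma follows from [9]. □

### A.4 Proof of Lemma 5.2

For a reference word $w$ of length $m$, let $\Psi_w(z)=\sum_cz^cf(w_c)$, where $z^c=\prod_i z_i^{c_i}$ and $w_c$ is the word generated with depths $c$. This polynomial has total degree less than $m^2$. At rational points of $\mathcal I^m$, it equals the oracle's answer times $\prod_i(1+z_i+\dots+z_i^{i-1})$.

Fix a rational $\phi\in\mathcal I$. For any $z\in\mathbb Q^m$, the point with coordinates $\phi+\tau(z_i-\phi)$ lies in $\mathcal I^m$ for $0\le\tau\le\varepsilon$, where $\varepsilon>0$ has polynomial bit length. We interpolate in $\tau$ and substitute $\tau=1$ to get $\Psi_w(z)$.

For $z\in\mathbb K^m$, write $z_i=g_i(\xi)$, where $\xi$ is a fixed generator of $\mathbb K$ and the $g_i$ are rational polynomials of bounded degree. We interpolate $\Psi_w(g_1(X),\dots,g_m(X))$ from rational points and substitute $\xi$.

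Now let $y$ and $y'$ be words, and let $w$ be $x\,a_1\cdots a_n\,y'$ followed by the reverse of $y$. Give the letters of $x$ and $y'$ the parameter $0$, which forces depth zero. Give $a_i$ the parameter $z_i$, and give all letters of $y$ a common variable $X$. The largest possible power of $X$ arises exactly when every letter of $y$ is inserted at the front. We extract its coefficient by interpolation, and obtain
$$\sum_cz^cf(y\,x[c]\,y')=\alpha\mu(y)\Bigl(\sum_cz^c\mu(x[c])\Bigr)\mu(y')\beta,$$
where $(\alpha,\mu,\beta)$ is the minimal automaton. By minimality, finitely many fixed pairs $(y,y')$ determine the matrix in parentheses. After a fixed change of basis, $F_x(z)$ is one of its diagonal blocks. □

### A.5 Proof of Lemma 5.3

Since $\rho$ is irreducible of dimension at least two, some $\rho(b)$ is not scalar. Among the words $x$ that begin with $b$ and have $\rho(x)\neq0$, choose one of minimum rank. By Burnside's theorem, $\operatorname{tr}\rho(xy)\ne0$ for some $y$. Replacing $x$ with $xy$, we may assume that $X=\rho(x)$ is not nilpotent. By minimality, $X^2$ has the same rank as $X$. So the space is $V\oplus\ker X$, where $V$ is the image of $X$.

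Each matrix $\rho(xyx)$ vanishes on $\ker X$ and maps into $V$. By minimality, its restriction to $V$ is zero or invertible. The invertible restrictions form a semigroup $\Gamma\subseteq GL(V)$. Since the matrices $\rho(y)$ span all matrices, $\Gamma$ spans all linear maps on $V$.

We use three standard facts on linear algebraic groups [12].

1. The Zariski closure in $GL(V)$ of a nonempty subsemigroup is a group.
2. A closed subgroup of $GL(V)$ that acts irreducibly has a reductive identity component.
3. The diagonalizable elements of a connected reductive group contain a nonempty open subset.

The identity component is open in the closure of $\Gamma$, and $\Gamma$ is dense in that closure. So $\Gamma$ contains a diagonalizable element. The corresponding word $u=xyx$ is as required. □

### A.6 Proof of Lemma 5.4

Suppose that no gadget exists. For $j\in\mathbb Z$, write $B^{(j)}=\sum_\lambda\lambda^jE_\lambda$. Thus $B^{(0)}=E$, and $B^{(j)}=B^j$ for $j\ge1$.

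**A generating function.** Fix arbitrary letters $a_1,\dots,a_n$. For $c\in\mathbb N^n$, define
$$g(c)=B^{(-N)}\rho(u^N[c]),\qquad\text{where }N\ell\ge\max_ic_i.$$
This does not depend on $N$, since increasing $N$ only prepends copies of $u$. The power series $\Phi=\sum_cg(c)z^c$ is the coefficientwise limit of $B^{(-N)}F_{u^N}$, and $\Phi=\sum_\lambda E_\lambda\Phi$.

Using (1), expand $T_u^N$ according to the chain $\emptyset=S_0\subsetneq\dots\subsetneq S_e$ of sets visited, with $e\ge0$, and the numbers $j_0,\dots,j_e$ of diagonal steps at these sets. These numbers sum to $N-e$, so
$$\lambda^{-N}E_\lambda B^{j_0}=\lambda^{-e-j_1-\dots-j_e}E_\lambda.$$
Letting $N\to\infty$ and summing the geometric series gives
$$E_\lambda\Phi=\sum_{\text{chains}}\lambda^{-e}E_\lambda\,T_u[S_0,S_1]\,R(z_{S_1}^\ell/\lambda)\cdots T_u[S_{e-1},S_e]\,R(z_{S_e}^\ell/\lambda)\,G[S_e,[n]].\tag{4}$$

**Its poles.** Each term of (4) has a denominator that is a product of distinct irreducible polynomials $z_C-\zeta$, where $C\ne\emptyset$ and $\zeta^\ell=\lambda/\lambda'$ for some $\lambda'\in\Lambda$. Fix such a polynomial with $|C|\ge2$. It occurs only in chains through $C$. By (2), these chains sum to a monomial times
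$$M^C_\lambda\,R(z_C^\ell/\lambda)\,U,$$
where the denominators of $U$ involve only proper supersets of $C$.

Within $R(z_C^\ell/\lambda)$, the factor $z_C-\zeta$ occurs only in the denominator of the summand with $E_{\lambda'}$. But $M^C_\lambda E_{\lambda'}=E_\lambda H^C_\zeta$ vanishes on $z_C=\zeta$, since there is no gadget. So this factor cancels.

Only factors with $|C|=1$ remain, and hence $\Phi\cdot\prod_iQ(z_i^\ell)$ is a polynomial. It follows that the power series $Q(z_n^\ell)\Phi$ has bounded degree in $z_n$. Its vanishing coefficients give a linear recurrence whose roots are simple and form the set $\Lambda/\Lambda$. So there is a $j^*\ge1$ with the following property.

> (∗) For all $c_1,\dots,c_{n-1}$, the sequence $j\mapsto g(c_1,\dots,c_{n-1},j\ell)$, $j\ge j^*$, is a linear combination, with matrix coefficients, of the sequences $\eta^j$ for $\eta\in\Lambda/\Lambda$.

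**Applying the recurrence.** Write $x=a_1\cdots a_{n-1}$ and $a=a_n$. Take $L\ge j^*+|\Lambda/\Lambda|$ and $c_1=\dots=c_{n-1}=L\ell$. The first $n-1$ insertions produce $u^{N-L}xu^L$. For $j^*\le j<L$, inserting $a$ at depth $j\ell$ produces $u^{N-L}xu^{L-j}au^j$. Therefore
$$g(L\ell,\dots,L\ell,j\ell)=B^{(-L)}\rho(x)\,B^{(L-j)}\rho(a)\,B^{(j)}.\tag{5}$$
The right side is also a linear combination of the sequences $\eta^j$. The two sides agree at $|\Lambda/\Lambda|$ consecutive points. By (∗) and the Vandermonde determinant, (5) holds for all $j\ge j^*$.

At $j=L$, the generated word is $u^{N-L}xau^L$, so (5) yields
$$E\rho(x)(I-E)\rho(a)E=0.$$
This holds for every word $x$ and letter $a$. Since $E\ne0$, Burnside's theorem gives $(I-E)\rho(a)E=0$ for all $a$. The image of $E$ is thus invariant. By irreducibility $E=I$, and $B$ is invertible.

Finally, let $a$ be the first letter $b$ of $u$, let $x$ be any single letter, and take $j=L+1$. Write $u=bu'$. The last $(L+1)\ell$ letters of $u^{N-L}xu^L$ are $u'xu^L$. Inserting $b$ before them produces $u^{N-L-1}\,b\,u\,x\,u^L$. So (5) reads
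$$B^{-L-1}\rho(b)\,B\,\rho(x)\,B^L=B^{-L}\rho(x)\,B^{-1}\rho(b)\,B^{L+1}.$$
That is, $B^{-1}\rho(b)B$ commutes with $\rho(x)$ for every letter $x$. By Burnside's theorem it is scalar, and hence so is $\rho(b)$. This contradicts the choice of $u$. □

### A.7 Proof of Lemma 5.5

**Resonant sets.** Call a nonempty set $A$ of mobile items *resonant* if $z_A^\ell\in\Lambda/\Lambda$. Taking norms, the choice of $s_0$ and $t_0$ shows that a resonant set satisfies
$$\sum_{(p,j)\in A}\kappa_p=0\qquad\text{and}\qquad\sum_{(p,j)\in A}j\,\delta_p=0.$$
Suppose that $|A|\le d$. By (K1), $A$ has exactly one item $(p,j_p)$ for each $p$. The second equation becomes $\sum_{p<d}(j_p-j_d)r^{p-1}=0$. Since $|j_p-j_d|<r$, repeated reduction modulo $r$ shows that all $j_p$ are equal. Hence every resonant set is a block or has more than $d$ items.

**One stretch.** By (1), the series $\sum_NX^NT_u^N[S,S']$ is the sum, over chains $S=S_0\subsetneq\dots\subsetneq S_e=S'$, of
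$$X^eR(Xz_{S_0}^\ell)\,T_u[S_0,S_1]\,R(Xz_{S_1}^\ell)\cdots T_u[S_{e-1},S_e]\,R(Xz_{S_e}^\ell).\tag{6}$$
As $R$ is bounded at infinity, the polynomial part of (6) has degree at most $n$. So for $N>n$, the coefficient of $X^N$ is determined by the poles.

Say that $\theta$ *marks* $S_i$ if $\theta=z_{S_i}^\ell\lambda$ for some $\lambda\in\Lambda$. If $\theta$ marks $h+1\geq1$ sets of the chain, then (6) has a pole of order at most $h+1$ at $X=1/\theta$, and there are no other poles. This pole contributes $\theta^N$ times a polynomial in $N$ of degree at most $h$. Its coefficient of $N^h$ is obtained by multiplying (6) by $(1-\theta X)^{h+1}/h!$ and evaluating at $X=1/\theta$. Note that the $h$ differences between consecutive marked sets are resonant.

**All stretches.** Expand $F_{(u^Nv)^k}=((T_u^NT_v)^kG)[\emptyset,[n]]$. Each term chooses, for the $i$th stretch, a chain and a number $\theta_i$ that marks $h_i+1$ of its sets. The term equals $(\theta_1\cdots\theta_k)^N$ times a polynomial in $N$ of degree at most $\sum_i h_i$.

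The base $\theta_1\cdots\theta_k$ is a monomial in $s$, $t$, $\zeta$ and the elements of $\Lambda$, with integer exponents whose absolute values are bounded by a polynomial in $r$. We let $\Theta$ be the set of values of all such monomials. It can be listed in polynomial time, since $\Lambda$ is fixed.

The $\sum_i h_i$ resonant differences of a term are pairwise disjoint, and $n=dr$. Hence $\sum_i h_i\le r$. This proves the stated form of the expansion.

**The leading coefficient.** Only terms with $\sum_i h_i=r$ contribute to $N^r$. In such a term, the differences are the $r$ blocks, in some order $\pi$, and they exhaust the mobile items. So every chain starts and ends at a marked set, and only diagonal entries of $T_v$ and of the final $G$ are used. The $i$th copy of $T_v$ contributes $\zeta^{|v|m_i}\rho(v)$, and $G$ contributes $I$.

Consider consecutive marked sets $S$ and $S\cup C$ within a stretch, where $C$ is a block. We have $\theta=z_S^\ell\lambda=z_{S\cup C}^\ell\lambda'$, so $\lambda=\zeta^\ell\lambda'$. At $X=1/\theta$, the relevant factors of (6) evaluate as follows.

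- The factor $(1-\theta X)R(Xz_S^\ell)$ becomes $E_\lambda$, and the corresponding factor at $S\cup C$ becomes $E_{\lambda'}$.
- For $\emptyset\ne A\subsetneq C$, the set $S\cup A$ is unmarked, and $R(Xz_{S\cup A}^\ell)$ becomes $R(z_A^\ell/\lambda)$.
- By (2), the factor $X\,T_u[S\cup A,S\cup A']$ becomes $\lambda^{-1}T_u^C[A,A']$ times the product in parentheses in (2).

Summing over the chains from $S$ to $S\cup C$ therefore gives
$$M^C_\lambda E_{\lambda'}\cdot\prod_{i\in C}z_i^{|\{i'<i\,:\,i'\notin S\cup C\}|},$$
where $<$ is the insertion order. The items outside $S\cup C$ are those of the blocks that follow $C$ in $\pi$. Hence these scalar factors, taken over all blocks, multiply to $\operatorname{wt}(\pi)$.

Finally, $E_\lambda H^C_\zeta$ equals $M_\lambda^CE_{\lambda'}$ if $\lambda'=\lambda\zeta^{-\ell}$ lies in $\Lambda$, and is zero otherwise. So, after summing over $\theta_i$, the $i$th stretch contributes the matrix
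$$\frac1{h_i!}\,E\,H_{\pi_{m_{i-1}+1}}\cdots H_{\pi_{m_i}}.$$
Summing over $\pi$ and over $h_1,\dots,h_k$ gives (3). □
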